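# The Worst-Case Convergence Rate of a Quantum State Estimator With Sparse Disturbance

Claude

*Autonomous unpublished manuscript*

***Abstract*—The inexact alternating direction method of multipliers (I-ADMM) of Zhang, Cong, Ling, and Li estimates a $d\times d$ density matrix with $s$ disturbed entries from Pauli measurements. Its convergence theorem gives no rate. We study the best exponent $\theta$ for which the error is $\mathcal O(k^{-\theta})$ whenever the convex model recovers the state and the disturbance exactly and has a Lagrange multiplier. For complete Pauli data, rank at most $\sqrt s$, $d\ge64$, and $s\ge312$, we prove that $\theta=2^{-\Theta(\min\{s,d\})}$. The slow instances are pure states, and one exists for every admissible parameter setting and every prescribed starting point. With high probability, they also exist for $m\ge s^4d\log d$ random Pauli measurements. Conversely, for complete data and any rank $r$, the exponent is at least $2^{-(s+r\sqrt{2s}+4)}$, whatever the number of qubits.**

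***Index Terms*—Alternating direction method of multipliers (ADMM), error bound, lower bound, quantum state estimation (QSE), robust principal component analysis (RPCA).**

## I. Introduction

Quantum state estimation (QSE) reconstructs the density matrix $\rho$ of $n$ qubits, a matrix of order $d=2^n$, from measured expectation values. A state of low rank can be reconstructed from a small random set of Pauli observables [1]. If some entries of $\rho$ are also corrupted, the task becomes a version of robust principal component analysis (RPCA) [2] with quantum state constraints.

Zhang, Cong, Ling, and Li [3] solve this problem by an inexact alternating direction method of multipliers (I-ADMM). They prove convergence from any starting point under two step-size conditions. On random instances, they observe high accuracy after a few dozen iterations. This leaves open what rate can be added to their theorem, and whether the low rank and sparsity of the solution improve that rate.

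The steps of ADMM have length $\mathcal O(k^{-1/2})$ [4], but short steps need not imply a small error. For semidefinite constraints, the two are related by Sturm's error bound [5], [6], whose exponent is halved at each step of facial reduction. The number of such steps, called the singularity degree, can reach $d-1$. Error bounds of this kind yield upper bounds on the error of projection and splitting methods [7], [8]. For alternating projections on $3\times3$ matrices, [9] shows that the resulting rate is attained from suitable starting points. Large singularity degrees occur in semidefinite matrix completion [10] and in relaxations of binary programs [11]. For ADMM on semidefinite programs, [12] proves local linear convergence to a strictly complementary limit, and [13] constructs regions in which the iteration stalls for a long finite time.

These results do not settle the question for QSE. The general error bound gives an exponent of order $2^{-d}$, however few entries are disturbed. The cited examples are built by choosing linear constraints, whereas here the measurements are complete or random, and only the state and the disturbance can be chosen. Moreover, the existence of a slow region does not show that a prescribed run enters it, or that the run remains slow afterward.

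In this paper, we show that the number $s$ of disturbed entries governs the worst-case exponent. We consider instances that the convex model recovers exactly and that have a Lagrange multiplier.

1. For $L\ge7$ and $d\ge5L+5$, we construct a pure state with $s=43L+11$ disturbed entries on which the error is at least $\frac13k^{-2^{3-L}}$ for all large $k$. The parameters and the starting point are fixed before the instance. The data may be complete or, with high probability, consist of $m\ge s^4d\log d$ random Pauli measurements.
2. For complete data and rank at most $r$, the error is always $\mathcal O(k^{-\theta})$ with $\theta=2^{-(s+r\sqrt{2s}+4)}$.

To our knowledge, neither bound was known. The construction adapts the repeated squaring in Sturm's example [5, Example 2], which we encode in the sign pattern of the disturbance. The comparison of an orbit with nearby problems and approximate fixed points is related to the mechanisms of [13]. Here we make this comparison at every scale along a single orbit.

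Section II states the model. Section III describes I-ADMM and the hard instance. Section IV gives the main results, Section V evaluates the lower bound for small systems, and Section VI concludes. The proofs are in the Appendices.

*Notations:* $\mathbb H$ and $\mathbb S$ are the real vector spaces of Hermitian and real symmetric $d\times d$ matrices, with $\langle X,X'\rangle=\operatorname{tr}(XX')$. Entries of vectors and matrices are written $x(i)$ and $X(i,j)$. The norms $\|\cdot\|_*$, $\|\cdot\|_1$, and $\|\cdot\|_F$ are the nuclear, entrywise $\ell_1$, and Frobenius norms. The superscript $\mathrm H$ denotes the adjoint, $\operatorname{Re}$ acts entrywise, and $\log$ is the natural logarithm.

## II. QSE With Sparse Disturbance

Let $\Omega$ be a set of $m$ of the $d^2$ Pauli strings on $n$ qubits, and let $\eta=m/d^2$. The data are *complete* if $\eta=1$. The measurement operator
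$$\mathcal A(X)=\big(\operatorname{tr}(PX)/\sqrt d\big)_{P\in\Omega}$$
satisfies $\mathcal A\mathcal A^{\mathrm H}=I$. With $\mathcal C=\{\rho\in\mathbb H:\rho\succeq0,\ \operatorname{tr}\rho=1\}$ and $\gamma>0$, the model of [3] is
$$\min_{\rho\in\mathcal C,\ S\in\mathbb S}\ \|\rho\|_*+\gamma\|S\|_1\quad\text{s.t.}\quad\mathcal A(\rho+S)=b. \tag{1}$$
The disturbance is real, as in [3], and we take it symmetric so that the data are real. The nuclear norm equals one on $\mathcal C$.

A vector $y^*\in\mathbb R^m$ is a *multiplier* for a feasible pair $(\rho^*,S^*)$ if $Y^*=\mathcal A^{\mathrm H}y^*$ satisfies
$$\operatorname{Re}Y^*\in\gamma\,\partial\|S^*\|_1,\qquad Z^*\rho^*=0,\quad\text{where } Z^*:=\lambda_{\max}(Y^*)I-Y^*. \tag{2}$$
We call $(\rho^*,S^*)$ a *recoverable instance* if it is the only solution of (1) for $b=\mathcal A(\rho^*+S^*)$ and it has a multiplier. On such an instance, the whole estimation error comes from the algorithm.

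## III. I-ADMM and the Hard Instance

### A. I-ADMM

Let $\Pi_{\mathcal C}$ be the projection onto $\mathcal C$, and let $\operatorname{shrink}$ be entrywise soft thresholding. The iteration [3, (8a)–(8c)] maps $u=(\rho,S,y)\in\mathbb H\times\mathbb S\times\mathbb R^m$ to $\mathcal Tu=(\rho^+,S^+,y^+)$, where
$$\begin{aligned}
\rho^+&=\Pi_{\mathcal C}\big(\rho-\tau_1\mathcal A^{\mathrm H}(\mathcal A(\rho+S)-b-y/\alpha)\big),\\
S^+&=\operatorname{shrink}_{\gamma\tau_2/\alpha}\big(S-\tau_2\operatorname{Re}\mathcal A^{\mathrm H}(\mathcal A(\rho^++S)-b-y/\alpha)\big),\\
y^+&=y-\kappa\alpha\big(\mathcal A(\rho^++S^+)-b\big).
\end{aligned} \tag{3}$$
We write $u^k=(\rho^k,S^k,y^k)=\mathcal T^ku^0$.

Positive parameters $\tau_1,\tau_2,\kappa,\alpha,\gamma$ are *admissible* if $\tau_1<1$ and $\tau_2+\kappa<2$. The fixed points of $\mathcal T$ are the solutions of (1) together with their multipliers. If one exists and the parameters are admissible, then $u^k$ converges to a fixed point [3, Theorem 1]. Dividing $\alpha$ and $y$ by $\gamma$ leaves $\rho^k$ and $S^k$ unchanged, so the construction and the proofs take $\gamma=1$.

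### B. The Hard Instance

Fix $L\ge7$ with $N:=5L+5\le d$. Label the first $N$ computational basis vectors by
$$v_1,\dots,v_4,\qquad p_0,\dots,p_L,\qquad q_1,\dots,q_L,\qquad c_j,f_j,g_j\quad(0\le j<L).$$
Each label denotes both an index and its basis vector. Vectors and matrices on these coordinates are padded with zeros when needed.

For $x\in\mathbb R^N$, let $\Sigma(x)$ be the sum of all its $v$, $p$, $q$, and $c$ coordinates. Put $x_j^\pm=(x(f_j)\pm x(g_j))/2$, with the conventions $x(q_0)=x_L^+=x_{-1}^-=0$. Define a symmetric $N\times N$ matrix $Z$ by
$$\begin{aligned}
x^{\mathrm T}Zx={}&\Sigma(x)^2+2\sum_{j=0}^{L}\big(x(q_j)-x(p_j)-x_j^++x_{j-1}^-\big)^2\\
&+\sum_{j=0}^{L-1}\Big[2\big(x(c_j)+x_j^+\big)^2+6(x_j^-)^2\Big]+2x(p_L)x(q_L),
\end{aligned} \tag{4}$$
and let $Y=2I_N-Z$. For $0\le j<L$, let
$$K_j=\{p_j,q_j,c_j,f_j,g_j,p_{j+1},q_{j+1}\},$$
with $q_0$ omitted. Expanding (4) gives the following facts.

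- The diagonal of $Y$ is $1$ at the $v_i$ and $-1$ elsewhere.
- $Y(p_j,q_j)=1$ for $1\le j<L$, and $Y(p_L,q_L)=0$. All other off-diagonal entries among the $v,p,q,c$ labels equal $-1$.
- Rows $f_j$ and $g_j$ have entries $\pm1$ on $K_j$, zero at the $v_i$, and modulus at most $1/2$ elsewhere.

Let $T$ be the symmetric set of positions obtained as follows. Take the union of the sets $K_j\times K_j$, add the positions between $\{v_1,\dots,v_4\}$ and $\{p_1,q_1\}$, and remove every $(p_j,q_j)$ and $(q_j,p_j)$. Then
$$|T|=(45L-9)+16-2L=43L+7,$$
and $Y$ has entries $\pm1$ on $T$. Let $Y_T$ equal $Y$ on $T$ and zero elsewhere.

Define
$$\psi_0=\frac{v_1-v_2}{\sqrt2},\qquad\phi=\frac{v_3-v_4}{\sqrt2},\qquad\chi_0=p_0+c_0-f_0-g_0.$$
For a small $\varepsilon>0$, put
$$\xi=\frac{(1-\varepsilon)v_1-(1+\varepsilon)v_2}{\sqrt{2+6\varepsilon^2}},\qquad\beta=\frac{\varepsilon}{\sqrt{2+6\varepsilon^2}},\qquad\psi=\xi+\beta\chi_0.$$
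The vector $\psi$ has unit length. The hard instance is
$$\rho^*=\psi\psi^{\mathrm T},\qquad S^*=Y_T+\phi\phi^{\mathrm T}, \tag{5}$$
and $S^*$ has $43L+11$ nonzero entries.

The sets $K_j$ form a chain that forces the solution to be unique, but each link loses a square root. The term $\phi\phi^{\mathrm T}$ draws the iteration into this chain. At $\varepsilon=0$, both $\psi_0\psi_0^{\mathrm T}$ and $\phi\phi^{\mathrm T}$ are optimal, and one run cannot approach both.

## IV. Main Results and Convergence Analysis

Our first result limits the rate that can be added to [3, Theorem 1].

*Theorem 1:* Let $L\ge7$, $d\ge5L+5$, and $s=43L+11$. Suppose that $\Omega$ is complete, or is a uniformly random set of size $m$ with $s^4d\log d\le m\le d^2$. The following holds always in the first case, and with probability at least $1-1/d$ in the second.

For all admissible parameters and every starting point, there are an integer $k_0$ and a recoverable instance, with $\rho^*$ pure and $s$ nonzero entries in $S^*$, such that
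$$\|\rho^k-\rho^*\|_F\ \ge\ \tfrac13\,k^{-2^{3-L}}\qquad\text{for every }k\ge k_0. \tag{6}$$
For complete data and the starting point $u^0=0$ used in [3], one can take $k_0=1$.

*Proof:* See Appendix B. ∎

The instance in Theorem 1 does not depend on $k$. The next result shows that, for complete data and bounded rank, such slow convergence requires many disturbed entries.

*Theorem 2:* Fix admissible parameters, a starting point, and a recoverable instance. For any $\Omega$,
$$\|\rho^k-\rho^*\|_F=\mathcal O\big(k^{-2^{-d}}\big). \tag{7}$$
If the data are complete, $\rho^*$ has rank at most $r$, and $S^*$ has at most $s$ nonzero entries, then also
$$\|\rho^k-\rho^*\|_F=\mathcal O\big(k^{-2^{-(s+r\sqrt{2s}+4)}}\big). \tag{8}$$
The constants may depend on $\Omega$, the instance, the parameters, and the starting point.

*Proof:* See Appendix C. ∎

Bound (7) is a direct application of Sturm's argument. The new part is (8), whose exponent does not involve $d$.

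Now fix admissible parameters, a starting point, and complete data. Let $\theta(d,s,r)$ be the supremum of all $\theta$ such that the error is $\mathcal O(k^{-\theta})$ on every recoverable instance with rank at most $r$ and at most $s$ disturbed entries.

*Corollary 1:* For $d\ge64$, $s\ge312$, and $r\ge1$,
$$\min\Big\{\frac d5,\frac s{43}\Big\}-5\ \le\ \log_2\frac1{\theta(d,s,r)}\ \le\ \min\big\{d,\ s+r\sqrt{2s}+4\big\}.$$
In particular, $\theta(d,s,r)=2^{-\Theta(\min\{s,d\})}$ whenever $r\le\sqrt s$.

*Proof:* Apply Theorem 2, and apply Theorem 1 with $L=\min\{\lfloor d/5\rfloor-1,\lfloor(s-11)/43\rfloor\}$. ∎

*Remark 1:* For fixed $L$, Theorem 1 needs only a constant number of disturbed entries and $\mathcal O(d\log d)$ random measurements. Thus every fixed polynomial rate fails for some constant multiple of the sampling order considered in [3].

## V. Numerical Values of the Lower Bound

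The experiments in [3] disturb one tenth of the entries. The table evaluates (6) for complete data, using the largest $L$ that stays within this budget. The values come from Theorem 1, and no simulation is involved.

| Qubits $n$ | $L$ | Disturbed entries $s$ | $s/d^2$ | Exponent in (6) |
|---|---|---|---|---|
| 6 | 9 | 398 | 9.7% | $2^{-6}$ |
| 7 | 24 | 1043 | 6.4% | $2^{-21}$ |
| 8 | 50 | 2161 | 3.3% | $2^{-47}$ |
| 10 | 203 | 8740 | 0.8% | $2^{-200}$ |

These are worst-case values. The state in (5) is concentrated on six basis vectors, and the nonzero disturbance entries are of order one. The number $\varepsilon$ is not explicit, and it depends on $\Omega$, $L$, the parameters, and the starting point. There is therefore no conflict with the fast convergence observed in [3] for random states and small random disturbances.

## VI. Conclusion

For complete Pauli data, $d\ge64$, $s\ge312$, and rank at most $\sqrt s$, the worst-case convergence exponent of I-ADMM on recoverable instances is $2^{-\Theta(\min\{s,d\})}$. No fixed admissible choice of parameters or starting point avoids this. The slow instances persist under sufficiently dense random sampling, so a useful rate guarantee needs assumptions beyond low rank, sparsity, and exact recovery. We have not determined whether (8) extends to randomly subsampled data, or whether its term $r\sqrt{2s}$ is necessary for large $r$.

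## Appendix A: Preliminary Estimates

We repeatedly use two facts. First, for bounded $W,X\succeq0$,
$$\|WX\|_F=\mathcal O\big(\sqrt{\langle W,X\rangle}\big). \tag{9}$$
Second, by Hoffman's bound [14], the distance to the solution set of a consistent finite system of linear equations and inequalities is at most a constant times the largest violation. The constant depends only on the coefficient matrix.

Following [3], define
$$\|u\|_G^2=\frac\alpha{\tau_1}\|\rho\|_F^2-\alpha\|\mathcal A\rho\|_2^2+\frac\alpha{\tau_2}\|S\|_F^2+\frac1{\alpha\kappa}\|y\|_2^2,$$
and let $\omega_k=\|u^k-u^{k-1}\|_G$. For $\rho\in\mathcal C$, $Y_1\in\mathbb H$, and $Y_2\in\mathbb S$ with entries in $[-1,1]$, put
$$\Gamma(\rho,S;Y_1,Y_2)=\big[\lambda_{\max}(Y_1)-\langle Y_1,\rho\rangle\big]+\big[\|S\|_1-\langle Y_2,S\rangle\big].$$
Both brackets are nonnegative. For a fixed point $u^*=(\rho^*,S^*,y^*)$, condition (2) gives
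$$\Gamma(\rho,S;Y^*,\operatorname{Re}Y^*)=\|S\|_1-\|S^*\|_1-\langle y^*,\mathcal A(\rho+S)-b\rangle. \tag{10}$$

Part 1) of the next lemma is a two-orbit form of the estimate in [3, Appendix]; see also [4].

*Lemma 1:* Let the parameters be admissible, and let $u^*$ be a fixed point.

1) $\mathcal T$ is nonexpansive in $\|\cdot\|_G$. The sequence $\omega_k$ is nonincreasing, and $\omega_k=\mathcal O(\|u^0-u^*\|_G/\sqrt k)$.
2) If $(\bar\rho,\bar S)$ is feasible and $\bar u=(\bar\rho,\bar S,y^*)$, then $\|\mathcal T\bar u-\bar u\|_G^2=\mathcal O(\|\bar S\|_1-\|S^*\|_1)$.

The constants depend only on the parameters.

*Proof:* Put $\hat y=y-\alpha(\mathcal A(\rho^++S^+)-b)$, and let
$$\begin{aligned}
Y_1&=\mathcal A^{\mathrm H}\hat y+\tfrac\alpha{\tau_1}(\rho-\rho^+)-\alpha\mathcal A^{\mathrm H}\mathcal A(\rho-\rho^++S-S^+),\\
Y_2&=\operatorname{Re}\big[\mathcal A^{\mathrm H}\hat y-\alpha\mathcal A^{\mathrm H}\mathcal A(S-S^+)\big]+\tfrac\alpha{\tau_2}(S-S^+).
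\end{aligned} \tag{11}$$
By (3), $Y_1$ is normal to $\mathcal C$ at $\rho^+$, and $Y_2\in\partial\|S^+\|_1$.

For two inputs, write $U=u-u'$, $U^+=\mathcal Tu-\mathcal Tu'$, and $U-U^+=(X,E,\kappa\alpha w)$. Thus $w$ is the difference of the two new constraint residuals. Adding the monotonicity inequalities for the normal cone and the subdifferential gives
$$\langle U^+,U-U^+\rangle_G\ge(1-\kappa)\alpha\|w\|_2^2+\alpha\langle w,\mathcal AE\rangle.$$
Consequently,
$$\frac{\|U\|_G^2-\|U^+\|_G^2}{\alpha}\ge\Big(\frac1{\tau_1}-1\Big)\|X\|_F^2+\frac{\|E\|_F^2}{\tau_2}+(2-\kappa)\|w\|_2^2-2\|w\|_2\|E\|_F.$$
By admissibility, the right side is at least a positive multiple of $\|U-U^+\|_G^2$. This proves nonexpansiveness, and hence the monotonicity of $\omega_k$. Taking $u'=u^*$ and summing gives $\sum_k\omega_k^2=\mathcal O(\|u^0-u^*\|_G^2)$, which proves 1).

For 2), let $g=\|\bar S\|_1-\|S^*\|_1$. By (10), each bracket of $\Gamma(\bar\rho,\bar S;Y^*,\operatorname{Re}Y^*)$ is at most $g$. The projection inequality gives
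$$\tfrac\alpha{\tau_1}\|\rho^+-\bar\rho\|_F^2\le\langle Y^*,\rho^+-\bar\rho\rangle\le g.$$
Similarly, $S'=\operatorname{shrink}_{\tau_2/\alpha}(\bar S+\frac{\tau_2}\alpha\operatorname{Re}Y^*)$ satisfies
$$\tfrac\alpha{\tau_2}\|S'-\bar S\|_F^2\le\|\bar S\|_1-\|S'\|_1+\langle Y^*,S'-\bar S\rangle\le g.$$
Finally, $\|S^+-S'\|_F\le\tau_2\|\rho^+-\bar\rho\|_F$, and the last line of (3) gives $y^+-y^*=\mathcal O(\sqrt g)$. ∎

Let $\mathcal K$ be the polyhedral cone of pairs $(\Delta,E)\in\mathbb H\times\mathbb S$ such that
$$\begin{gathered}
\mathcal A(\Delta+E)=0,\qquad\operatorname{tr}\Delta=0,\qquad Z^*\Delta=0,\\
|E(i,j)|=\operatorname{Re}Y^*(i,j)\,E(i,j)\quad\text{whenever }S^*(i,j)=0.
\end{gathered} \tag{12}$$
By (10), every solution of (1) lies in $(\rho^*,S^*)+\mathcal K$. Conversely, a sufficiently small element of $\mathcal K$ with $\rho^*+\Delta\succeq0$ gives a solution.

*Lemma 2:* Under the assumptions of Lemma 1, for $k\ge1$ we have $\|S^k\|_1=\|S^*\|_1+\mathcal O(\omega_k)$ and
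$$\operatorname{dist}\big((\rho^k-\rho^*,S^k-S^*),\mathcal K\big)=\mathcal O(\sqrt{\omega_k}). \tag{13}$$
Let $Y_1,Y_2$ be the matrices (11) for the step that produces $u^k$. Then $Y_1=\mathcal A^{\mathrm H}y^k+\mathcal O(\omega_k)$ and $Y_2=\operatorname{Re}Y_1+\mathcal O(\omega_k)$. For bounded feasible $(\bar\rho,\bar S)$,
$$\Gamma(\bar\rho,\bar S;Y_1,Y_2)=\|\bar S\|_1-\|S^*\|_1+\mathcal O(\omega_k). \tag{14}$$
The constants depend only on $\mathcal A$, the parameters, $u^0$, $S^*$, $y^*$, and the bound on $\bar S$.

*Proof:* The iterates are bounded by Lemma 1. The estimates for $Y_1,Y_2$ follow from (11), and (3) gives $\mathcal A(\rho^k+S^k)-b=\mathcal O(\omega_k)$. Since $\Gamma(\rho^k,S^k;Y_1,Y_2)=0$, we obtain
$$\Gamma(\bar\rho,\bar S;Y_1,Y_2)=\|\bar S\|_1-\|S^k\|_1+\mathcal O(\omega_k).$$
Taking $(\bar\rho,\bar S)=(\rho^*,S^*)$ bounds $\|S^k\|_1-\|S^*\|_1$ from above by $\mathcal O(\omega_k)$, and (10) bounds it from below. This proves (14) and shows that $\Gamma(\rho^k,S^k;Y^*,\operatorname{Re}Y^*)=\mathcal O(\omega_k)$.

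By (9), every condition in (12) is therefore violated by $\mathcal O(\sqrt{\omega_k})$ at most. Hoffman's bound gives (13). ∎

For a subspace $V\subseteq\mathbb C^d$, let $\mathcal F_V$ be the cone of positive semidefinite matrices with range in $V$. The next lemma is a known form of Sturm's bound [5], [6], with a proof included for completeness.

*Lemma 3:* Let $\mathcal P\subseteq\mathbb H$ be a polyhedron, let $X_0\in\mathcal P\cap\mathcal F_V$, and put $h=\dim V-\operatorname{rank}X_0$. For bounded $X$ and $\delta=\operatorname{dist}(X,\mathcal P)+\operatorname{dist}(X,\mathcal F_V)$,
$$\operatorname{dist}(X,\mathcal P\cap\mathcal F_V)=\mathcal O\big(\delta^{2^{-h}}\big).$$

*Proof:* Suppose first that $\mathcal P$ contains a matrix $X_1\succeq0$ with range $V$. Hoffman's bound gives $X'\in\mathcal P\cap\operatorname{span}\mathcal F_V$ within $\mathcal O(\delta)$ of $X$. Its eigenvalues are at least $-\mathcal O(\delta)$. Mixing $X'$ with a weight $\mathcal O(\delta)$ of $X_1$ gives a point of $\mathcal P\cap\mathcal F_V$ at distance $\mathcal O(\delta)$.

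Otherwise $h\ge1$, and $\mathcal P$ misses the relative interior of $\mathcal F_V$. Since $\mathcal P$ is polyhedral, some hyperplane separates the two sets and does not contain $\mathcal F_V$ [15, Theorem 20.2]. It passes through zero, because the sets meet and $\mathcal F_V$ is a cone.

Its normal $W$ can thus be taken nonpositive on $\mathcal P$, with a nonzero positive semidefinite compression to $V$. The kernel $V'\subsetneq V$ of this compression contains the range of $X_0$. Applying (9) to the point of $\mathcal F_V$ nearest to $X$ gives $\operatorname{dist}(X,\mathcal F_{V'})=\mathcal O(\sqrt\delta)$. Induction on $h$ completes the proof. ∎

## Appendix B: Proof of Theorem 1

The proof has seven steps. Steps 1 and 2 show that (5) is recoverable, and Step 3 constructs a curve of nearly optimal points. Steps 4–6 show that this curve delays the iteration at every scale. Step 7 shows that the prescribed run is subject to these delays.

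Throughout, $\varepsilon$ is sufficiently small and $Q=2^{L-2}\ge32$. Constants may depend on $L$, $d$, $\Omega$, the parameters, and $u^0$, but not on $\varepsilon$, $k$, or the curve parameter $t$.

*Step 1: A multiplier.* Put $a=x(q_L)-x(p_L)$ and $z=x_{L-1}^-$. The only term of (4) that can be negative is absorbed by two others:
$$2(a+z)^2+6z^2+2x(p_L)x(q_L)=\tfrac32a^2+4az+8z^2+\tfrac12\big(x(p_L)+x(q_L)\big)^2.$$
The form in $(a,z)$ on the right is positive definite. Hence $Z\succeq0$, and its kernel $\mathcal N$, a subspace of the labelled coordinates, is given by
$$x(p_L)=x(q_L)=0, \tag{15a}$$
$$x(f_j)=x(g_j)=-x(c_j)=x(q_j)-x(p_j)\qquad(0\le j<L), \tag{15b}$$
$$\sum_i x(v_i)+2\sum_jx(p_j)=0. \tag{15c}$$
In particular, $\psi,\psi_0,\phi\in\mathcal N$.

Put $\chi_j=p_j+q_j$ for $1\le j\le L$, and $a_j=q_j-c_j+f_j+g_j$ for $1\le j<L$. By (15), $\mathcal N$ has dimension $2L+2$ and basis
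$$a_j\ \ (1\le j<L),\qquad\chi_j-\chi_{j+1}\ \ (0\le j\le L-2),\qquad\chi_1-2v_i\ \ (1\le i\le4). \tag{16}$$

Let $N_1$ be the least power of two with $N_1\ge N$. For a Pauli string $P$ of order $N_1$, let $\Omega_P$ be the set of bit strings $z$ with $\sigma^z\otimes P\in\Omega$. Here $\sigma^z$ is the diagonal Pauli string of order $d/N_1$ with entries $(-1)^{z\cdot x}$. Put
$$F_P(x)=\frac{N_1}{\eta d}\sum_{z\in\Omega_P}(-1)^{z\cdot x},\qquad\delta_*=\tfrac13N_1^{-3/2}.$$
The only property of $\Omega$ that we need is
$$|F_P(x)-\mathbf 1_{\{x=0\}}|\le\delta_*\qquad\text{for all }P,x. \tag{17}$$
For complete data, the left side is zero.

For random data, the sum defining $F_P(x)$ is a sum over $m$ draws of a variable in $[-1,1]$ with second moment $1/(N_1d)$, and $F_P(x)$ has mean $\mathbf 1_{\{x=0\}}$. Bernstein's inequality remains valid without replacement, by the convex comparison in [16, Theorem 4]. It bounds each failure probability by $2\exp(-m/(36N_1^4d))$. There are at most $d^2$ pairs $(P,x)$. Also $N_1\le10L+10\le s/3.9$, so $s^4\ge144N_1^4$. Hence (17) holds with probability at least $1-1/d$.

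Assume (17). For Hermitian $X,X'$ supported in the first $N_1\times N_1$ block, the Pauli expansion gives
$$\langle\mathcal AX,\mathcal AX'\rangle=\frac\eta{N_1}\sum_PF_P(0)\operatorname{tr}(PX)\operatorname{tr}(PX').$$
Therefore
$$\big|\langle\mathcal AX,\mathcal AX'\rangle-\eta\langle X,X'\rangle\big|\le\eta\delta_*\|X\|_F\|X'\|_F. \tag{18}$$
In particular, $\mathcal A$ is injective on this block.

Pad $Y$ to order $N_1$ and write $Y=\sum_P\hat Y_PP$. Only real strings occur, and $\sum_P|\hat Y_P|\le\sqrt{N_1}\,\|Y\|_F\le N_1^{3/2}$. The real block diagonal matrix
$$Y^*=\bigoplus_x\ \sum_P\hat Y_P\frac{F_P(x)}{F_P(0)}P$$
is a combination of strings in $\Omega$, so $Y^*=\mathcal A^{\mathrm H}y^*$ for some $y^*$. Its first block is $Y$, and its other blocks have spectral norm at most $1/2$. Thus $Z^*=2I-Y^*$ is positive semidefinite with kernel $\mathcal N$.

The entries of $Y^*$ lie in $[-1,1]$ and equal the signs of $S^*$ on its support. Hence (2) holds, including at $\varepsilon=0$. Neither $y^*$ nor $S^*$ depends on $\varepsilon$, so Lemmas 1 and 2 hold uniformly in $\varepsilon$.

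*Step 2: Uniqueness.* Let $(\Delta,E)\in\mathcal K$. Both matrices are supported on the labelled block, because $\ker Z^*=\mathcal N$ and $|Y^*(i,j)|<1$ outside that block. By (18), $E=-\Delta$. Thus $\Delta$ is real, its columns satisfy (15), and
$$|\Delta(i,j)|=-Y(i,j)\Delta(i,j)\qquad\text{whenever }S^*(i,j)=0. \tag{19}$$

By (19), column $f_j$ of $\Delta$ is supported in $K_j$. Then (15c) gives $\Delta(p_j,f_j)=-\Delta(p_{j+1},f_j)$. For $1\le j<L$, condition (19) also gives $\Delta(q_j,p_j)\le0$. Applying (15b) to column $p_j$, we obtain
$$\Delta(p_j,p_j)\le\Delta(p_{j+1},f_j)\qquad(1\le j<L). \tag{20}$$

Suppose that $\rho=\rho^*+\Delta\succeq0$. Rows $p_1,\dots,p_L$ of $\rho^*$ vanish, and row $p_L$ of $\Delta$ vanishes by (15a). A positive semidefinite matrix has a zero row wherever it has a zero diagonal entry. So (20) shows successively that rows $p_{L-1},\dots,p_1$ vanish.

Column $f_0$ of $\Delta$ is now supported in $K_0\setminus\{p_1\}$, and (15) forces it to be zero. Hence $\rho f_0=\rho^*f_0=-\beta\psi$. For $\varepsilon>0$, the Schur complement gives
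$$\rho\succeq\frac{(\rho f_0)(\rho f_0)^{\mathrm T}}{\rho(f_0,f_0)}=\rho^*.$$
The traces are equal, so $\Delta=0$. Thus (5) is recoverable.

*Step 3: A curve of nearly optimal points.* For $0<t\le1/2$, put
$$\nu=\sqrt{1-t},\qquad h_1=\beta t/\nu,\qquad h_0=\sqrt{h_1},\qquad h_{j+1}=h_j^2/h_0\quad(j\ge1).$$
Then $h_1\le\varepsilon t$, and $h_j=h_0^{2^{j-1}+1}$ for $j\ge1$. Define
$$\begin{aligned}
w_0&=\nu\xi+(\beta/\nu)\chi_0-h_1\chi_1,\\
w_j&=(h_0+h_{j+1})a_j-h_{j+1}(\chi_j-\chi_{j+1})\qquad(1\le j<L),\\
\bar\rho_t&=\sum_{j=0}^{L-1}w_jw_j^{\mathrm T}+\vartheta\phi\phi^{\mathrm T},\qquad\bar S_t=S^*+\rho^*-\bar\rho_t,
\end{aligned}$$
where $\vartheta$ is chosen so that $\operatorname{tr}\bar\rho_t=1$.

The cross terms between $\xi$ and $\chi_0$ cancel in $\bar\rho_t-\rho^*$. For $1\le j<L$, the $(p_j,q_j)$ entry of this difference is $h_j^2-h_0h_{j+1}=0$. Also, $w_j$ is supported in $K_j$ for $j\ge1$. Therefore
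$$\bar\rho_t-\rho^*=-t\xi\xi^{\mathrm T}+\vartheta\phi\phi^{\mathrm T}+R_t,\qquad R_t=\mathcal O(\varepsilon t).$$
The matrix $R_t$ is supported in $T$, apart from the two entries $R_t(p_L,q_L)=R_t(q_L,p_L)=h_L^2$.

Taking traces gives $\vartheta=t(1+\mathcal O(\varepsilon))\in[t/2,3/4]$. So $(\bar\rho_t,\bar S_t)$ is feasible, and
$$D_t:=\frac{\bar\rho_t-\rho^*}t=D+\mathcal O(\varepsilon),\qquad D:=\phi\phi^{\mathrm T}-\psi_0\psi_0^{\mathrm T}. \tag{21}$$

Let $T^+=T\cup\{v_1,v_2\}^2\cup\{v_3,v_4\}^2$. On $T^+$, the entries of
$$\bar S_t=Y_T-R_t+t\xi\xi^{\mathrm T}+(1-\vartheta)\phi\phi^{\mathrm T}$$
have the signs of $Y$ and modulus at least $t/4$. Hence $\|\bar S_t\|_1-\langle Y,\bar S_t\rangle=2h_L^2$. Moreover, $w_0,\dots,w_{L-2}\in\mathcal N$, and (4) gives $w_{L-1}^{\mathrm T}Zw_{L-1}=2h_L^2$. By (10),
$$\|\bar S_t\|_1-\|S^*\|_1=4h_L^2\le4t^{2Q}. \tag{22}$$

*Step 4: The dual iterate is close to a multiplier.* Let $\mathcal Y$ be the set of multipliers of (5). We claim that
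$$\operatorname{dist}(y^k,\mathcal Y)=\mathcal O(\omega_k^{1/8}). \tag{23}$$
It is essential that this exponent does not depend on $L$. Since the iterates are bounded, it suffices to prove the bound $\mathcal O(\omega^{1/8})$ for every $\omega\in(0,1/4]$ with $\omega\ge\omega_k$.

Apply (14) to $(\bar\rho_t,\bar S_t)$ with $t=\sqrt\omega$. By (22), both brackets of $\Gamma$ are $\mathcal O(\omega)$. The second bracket gives $Y_2=Y+\mathcal O(\sqrt\omega)$ on $T^+$, and the same then holds for $\operatorname{Re}Y_1$. Since $\bar\rho_t\succeq\frac t2\phi\phi^{\mathrm T}$, the first bracket gives
$$\lambda_{\max}(Y_1)=\phi^{\mathrm T}Y_1\phi+\mathcal O(\sqrt\omega)=2+\mathcal O(\sqrt\omega).$$
Thus $Z_1:=\lambda_{\max}(Y_1)I-Y_1\succeq0$ satisfies $\operatorname{Re}Z_1=Z+\mathcal O(\sqrt\omega)$ on $T^+$.

The matrix $a_ja_j^{\mathrm T}$ is supported in $T^+$. Hence $a_j^{\mathrm T}Z_1a_j=\mathcal O(\sqrt\omega)$, and (9) gives $Z_1a_j=\mathcal O(\omega^{1/4})$. The $p_j$ coordinate of $(Z_1-Z)a_j$ involves just one position outside $T^+$, namely $(p_j,q_j)$. Therefore
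$$\operatorname{Re}Z_1(p_j,q_j)=Z(p_j,q_j)+\mathcal O(\omega^{1/4})\qquad(1\le j<L).$$
For each vector $x$ in (16), $xx^{\mathrm T}$ is supported in $T^+$ together with these positions and their transposes. So $x^{\mathrm T}Z_1x=\mathcal O(\omega^{1/4})$, and $Z_1x=\mathcal O(\omega^{1/8})$.

It follows that $2I-\mathcal A^{\mathrm H}y^k$ is within $\mathcal O(\omega^{1/8})$ of $\mathcal F_{\mathcal N^\perp}$. By Hoffman's bound, it is also within $\mathcal O(\sqrt\omega)$ of the polyhedron
$$\{2I-\mathcal A^{\mathrm H}y:\ \operatorname{Re}\mathcal A^{\mathrm H}y\in\partial\|S^*\|_1\}.$$
Both sets are independent of $\varepsilon$ and contain $Z^*$, whose range is $\mathcal N^\perp$. Every point of their intersection comes from a multiplier, since $\psi\in\mathcal N$. As $\mathcal A^{\mathrm H}$ is an isometry, Lemma 3 with $h=0$ proves (23).

*Step 5: The error is aligned with the curve.* Define a Euclidean norm on $\mathbb H$ by
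$$\|X\|_M^2=\alpha\Big(\frac1{\tau_1}+\frac1{\tau_2}\Big)\|X\|_F^2-\alpha\|\mathcal AX\|_2^2.$$
Put $\Delta_k=\rho^k-\rho^*$ and $e_k=\|\Delta_k\|_M$. We claim that there is $\mu>0$ such that, for all sufficiently small $\varepsilon$ and all $t\in(0,1/2]$,
$$\sqrt{\omega_k}\le\mu e_k\quad\Longrightarrow\quad\langle\Delta_k,D_t\rangle_M\ge\mu e_k. \tag{24}$$

Suppose not, and take counterexamples with $\mu,\varepsilon\to0$. Let $\Delta$ be a limit point of the corresponding matrices $\Delta_k/e_k$. Each $\Delta_k$ is positive semidefinite on $\psi^\perp$, so $\Delta$ is positive semidefinite on $\psi_0^\perp$. By (13), Step 2, and (21),
$$\Delta\ne0,\qquad(\Delta,-\Delta)\in\mathcal K,\qquad\langle\Delta,D\rangle_M\le0.$$
Write
$$\Delta=-\ell\psi_0\psi_0^{\mathrm T}+x\psi_0^{\mathrm T}+\psi_0x^{\mathrm T}+B,$$
with $x\perp\psi_0$ and $B\psi_0=0$. Then $B\succeq0$, $\operatorname{tr}B=\ell$, and $x\in\mathcal N$. We bound the coordinates of $x$ in three groups.

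- For $i\notin\{v_1,v_2,p_1,q_1\}$, condition (19) shows that $\Delta(i,v_1)$ and $\Delta(i,v_2)$ cannot have opposite signs. Hence $|x(i)|\le|\Delta(i,v_1)+\Delta(i,v_2)|/\sqrt2\le\|B\|_F\le\ell$.
- The entries $\Delta(v_1,v_1)$ and $\Delta(v_2,v_2)$ are nonpositive by (19), and their sum is at least $-\ell$. Their difference is $2\sqrt2\,x(v_1)=2\sqrt2\,x(v_2)$, so $|x(v_1)|,|x(v_2)|\le\ell$.
- By (15), $|x(p_1)|\le(L+1)\ell$ and $|x(q_1)|\le(L+2)\ell$.

Consequently,
$$\|\Delta\|_F^2\le\big(2+2N+4(L+2)^2\big)\ell^2\le N^2\ell^2,$$
and so $\ell>0$. Also $\langle\Delta,D\rangle=\ell+\phi^{\mathrm T}B\phi\ge\ell$, while admissibility gives $1/\tau_1+1/\tau_2-\eta>1/2$. By (18),
$$\langle\Delta,D\rangle_M\ge\alpha\ell\big(\tfrac12-\sqrt2N\delta_*\big)>0.$$
This contradiction proves (24).

*Step 6: The delay at one scale.* We show that there are constants $\bar e,\zeta\in(0,1)$ with the following property. If $0<e_k\le\bar e$ and $\omega_k\le e_k^9$, then
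$$e_{k'}\ge\zeta e_k\qquad\text{for }k\le k'\le k+e_k^{2-Q}. \tag{25}$$

Write $e=e_k$ and take $t=e/\mu$. For small $\bar e$, (24) applies and gives
$$\|\Delta_k-tD_t\|_M^2\le\|tD_t\|_M^2-e^2.$$
Since $\|tD_t\|_M=\mathcal O(e)$, there is a constant $\zeta\in(0,1)$ such that
$$\|\Delta_k-tD_t\|_M\le\|tD_t\|_M-2\zeta e. \tag{26}$$

Let $\bar y\in\mathcal Y$ be nearest to $y^k$, and put $\bar u=(\bar\rho_t,\bar S_t,\bar y)$. Lemma 1, applied with the multiplier $\bar y$, and (22) give $\|\mathcal T\bar u-\bar u\|_G=\mathcal O(e^Q)$. For $k'$ as in (25), nonexpansiveness gives
$$\|u^{k'}-\bar u\|_G\le\|u^k-\bar u\|_G+(k'-k)\,\mathcal O(e^Q)\le\|u^k-\bar u\|_G+\mathcal O(e^2).$$

By (13), Step 2, and the monotonicity of $\omega_k$, we have $S^{k'}-S^*=-\Delta_{k'}+\mathcal O(e^{9/2})$ for all $k'\ge k$. By (23), $y^k-\bar y=\mathcal O(e^{9/8})$. Substituting these estimates and dropping the dual part on the left yields
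$$\|\Delta_{k'}-tD_t\|_M\le\|\Delta_k-tD_t\|_M+\mathcal O(e^{9/8}).$$
The triangle inequality and (26) now give $e_{k'}\ge2\zeta e-\mathcal O(e^{9/8})$. This proves (25) for small $\bar e$.

*Step 7: The prescribed run is delayed at every scale.* First run I-ADMM from $u^0$ with $\varepsilon=0$, that is, on the data
$$b_0=\mathcal A\big(\psi_0\psi_0^{\mathrm T}+\phi\phi^{\mathrm T}+Y_T\big).$$
By Step 1, the state iterates converge. Their limit gives weight at most $1/2$ to one of the orthogonal vectors $\psi_0$ and $\phi$. Exchanging the labels $(v_1,v_2)$ and $(v_3,v_4)$ preserves $Y$, $T$, and $b_0$. We may therefore choose the labelling and $k_0\ge1$ so that this run has $\psi_0^{\mathrm T}\rho^k\psi_0\le0.6$ for all $k\ge k_0$.

If the data are complete and $u^0=0$, the sequence $(\rho^k,S^k,\mathcal A^{\mathrm H}y^k)$ is invariant under this exchange. The two weights are then equal, and $k_0=1$ works.

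Each iterate depends continuously on the data. Hence, for any $k_*\ge k_0$, every sufficiently small $\varepsilon>0$ gives a run on (5) with
$$\|\Delta_k\|_F\ge1-\psi^{\mathrm T}\rho^k\psi>\tfrac13\qquad(k_0\le k\le k_*). \tag{27}$$

Decrease $\bar e$ so that $e_k\le\bar e$ implies $\|\Delta_k\|_F\le1/3$. For $i\ge1$, put $\delta_i=\bar e(\zeta/2)^{i-1}$. Let $k_i$ be the first index $k\ge k_0$ with $e_k\le\delta_i$. It exists because $\rho^k\to\rho^*$, and (27) gives $k_1>k_*$. We prove by induction that
$$\omega_{k_i}\le\delta_i^{10},\qquad k_{i+1}>\delta_i^{2-Q}. \tag{28}$$

The first inequality holds for $i=1$ if $k_*$ is large enough, since $\omega_k=\mathcal O(k^{-1/2})$ uniformly in $\varepsilon$. Suppose that it holds for $i$. For small $\bar e$, the minimality of $k_i$ gives
$$\delta_i\ge e_{k_i}>\delta_i-\mathcal O(\delta_i^{10})>\delta_i/2,\qquad\omega_{k_i}\le e_{k_i}^9.$$
By (25), $e_k>\delta_{i+1}$ for $k_i\le k\le k_i+\delta_i^{2-Q}$. This proves the second inequality in (28). Since $Q\ge32$, it also gives
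$$\omega_{k_{i+1}}=\mathcal O(\delta_i^{15})\le\delta_{i+1}^{10}$$
for small $\bar e$. The required smallness of $\bar e$ does not depend on $i$, $k_*$, or $\varepsilon$, so the induction is complete.

For $i\ge2$ and $k_i\le k<k_{i+1}$, (28) gives
$$e_k>\delta_{i+1}=(\zeta/2)^2\delta_{i-1}\ge(\zeta/2)^2k^{-1/(Q-2)}.$$
For $k_0\le k<k_2$, we have $e_k>\delta_2$. Hence
$$\|\Delta_k\|_F\ge\zeta'k^{-1/(Q-2)}\qquad(k\ge k_0),$$
where $\zeta'>0$ is independent of $k_*$ and $\varepsilon$.

Finally, $1/(Q-2)<2/Q=2^{3-L}$. Enlarge $k_*$ so that this bound implies (6) for $k\ge k_*$, and then fix $\varepsilon>0$ small enough for (27). Inequality (27) covers the remaining indices. ∎

## Appendix C: Proof of Theorem 2

The proof has four steps. Step 1 proves (7). Step 2 bounds the top eigenvalue of the multiplier in terms of $s$. Step 3 uses this bound to confine the error to a few rows, and Step 4 treats one exceptional multiplier.

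*Step 1: The general bound.* Consider the polyhedron
$$\mathcal P=\{\rho\in\mathbb H:\ \operatorname{tr}\rho=1,\ \mathcal A(\rho+S)=b\text{ for some }S\in\mathbb S\text{ with }\|S\|_1\le\|S^*\|_1\}.$$
Its only positive semidefinite element is $\rho^*$. Lemmas 1 and 2 and Hoffman's bound give $\operatorname{dist}(\rho^k,\mathcal P)=\mathcal O(k^{-1/2})$. Lemma 3 with $V=\mathbb C^d$ and $h\le d-1$ proves (7).

*Step 2: The top eigenvalue.* Let the data be complete. Every element of $\mathcal K$ then has the form $(\Delta,-\Delta)$ with $\Delta$ real, and we identify it with $\Delta$. By (13), for each $k$ there is $\Delta\in\mathcal K$ with
$$\|\rho^k-\rho^*-\Delta\|_F\le\delta, \tag{29}$$
where $\delta$ is a fixed positive multiple of $k^{-1/4}$. If $\mathcal K=\{0\}$, this proves (8). Assume from now on that $\mathcal K\ne\{0\}$.

Write $Y=\operatorname{Re}Y^*$ and $\lambda=\lambda_{\max}(Y^*)$. The diagonal entries of $Y^*$ are at least $-1$, so $\lambda\ge-1$. For $X\in\mathcal K$, taking real parts in $Z^*X=0$ gives $YX=\lambda X$, and hence $\langle Y,X\rangle=0$. By (12),
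$$\sum_{S^*(i,j)=0}|X(i,j)|=\sum_{S^*(i,j)\ne0}Y(i,j)X(i,j).$$
Thus $\|X\|_1\le2s\max_{i,j}|X(i,j)|$. Every entry of $\lambda^2X=YXY$ has modulus at most $\|X\|_1$. Choosing $X\ne0$, we obtain
$$|\lambda|\le\sqrt{2s}. \tag{30}$$

Let $U$ index the zero rows of $S^*$. At most $s$ indices lie outside $U$.

*Step 3: The case $\lambda>-1$.* Take $\Delta$ from (29). For $j\in U$, the $(j,j)$ entry of $Y\Delta=\lambda\Delta$ reads
$$\sum_i|\Delta(j,i)|=-\lambda\Delta(j,j).$$
Together with $\lambda>-1$ and (30), this gives
$$\Delta(j,j)\le0,\qquad\sum_i|\Delta(j,i)|\le\sqrt{2s}\,|\Delta(j,j)|. \tag{31}$$

Let $J=\{j\in U:|\Delta(j,j)|\ge d\delta\}$, and put
$$\Lambda=\operatorname{diag}\big(|\Delta(j,j)|\big)_{j\in J},\qquad B=\Lambda^{-1/2}\Delta_{JJ}\Lambda^{-1/2},$$
where the subscript denotes the principal submatrix. The matrix $B$ is similar to $\Lambda^{-1}\Delta_{JJ}$, so (31) bounds its eigenvalues in modulus by $\sqrt{2s}$.

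By (29), $\Delta_{JJ}+\rho^*_{JJ}\succeq-\delta I$. Since $\rho^*$ has rank at most $r$, all but at most $r$ eigenvalues of $B$ are at least $-1/d$. The diagonal entries of $B$ equal $-1$, and therefore
$$|J|=-\operatorname{tr}B\le r\sqrt{2s}+1.$$

Let $V$ be spanned by the range of $\rho^*$ and the basis vectors with indices outside $U\setminus J$. Then
$$\dim V-\operatorname{rank}\rho^*\le s+r\sqrt{2s}+1.$$
A unit vector $z\perp V$ satisfies $\rho^*z=0$ and is supported in $U\setminus J$. By (31), those rows of $\Delta$ are $\mathcal O(\delta)$, so $z^{\mathrm H}\rho^kz=\mathcal O(\delta)$. By (9),
$$\operatorname{dist}(\rho^k,\mathcal F_V)=\mathcal O(\sqrt\delta)=\mathcal O(k^{-1/8}).$$
Lemma 3, applied to $\mathcal P$ and $\mathcal F_V$, now gives (8). The subspace $V$ may vary with $k$, but it has only finitely many possible values, so one constant serves for all $k$.

*Step 4: The case $\lambda=-1$.* Here $Z^*\succeq0$ has a nonpositive diagonal, so $Y^*=-I$ and $S^*$ is diagonal. The cone $\mathcal K$ consists of the traceless diagonal matrices that are nonnegative on $U$.

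The set $\rho^*+\mathcal K$ contains no positive definite matrix. Otherwise, since $\mathcal K\ne\{0\}$, some nonzero $X\in\mathcal K$ would satisfy $\rho^*+X\succ0$, and its small positive multiples would give further solutions of (1).

By separation, there is a nonzero $W\succeq0$ with $\langle W,\rho^*+X\rangle\le0$ for every $X\in\mathcal K$. In particular, $W\rho^*=0$. For $i\notin U$ and $j\ne i$, take $X$ with entry $1$ at $(j,j)$ and entry $-1$ at $(i,i)$. This gives $W(j,j)\le W(i,i)$, so $W(i,i)>0$ for every $i\notin U$.

By (29), $\langle W,\rho^k\rangle=\mathcal O(\delta)$, and then (9) gives $W\Delta=\mathcal O(\sqrt\delta)$. Since $\Delta$ is diagonal, $\Delta(i,i)=\mathcal O(\sqrt\delta)$ for every $i\notin U$. Its other diagonal entries are nonnegative and its trace is zero, so $\Delta=\mathcal O(\sqrt\delta)$. Hence $\|\rho^k-\rho^*\|_F=\mathcal O(k^{-1/8})$, which implies (8). ∎

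## References

[1] D. Gross, Y.-K. Liu, S. T. Flammia, S. Becker, and J. Eisert, "Quantum state tomography via compressed sensing," *Phys. Rev. Lett.*, vol. 105, 2010, Art. no. 150401.

[2] E. J. Candès, X. Li, Y. Ma, and J. Wright, "Robust principal component analysis?" *J. ACM*, vol. 58, no. 3, 2011.

[3] J. Zhang, S. Cong, Q. Ling, and K. Li, "An efficient and fast quantum state estimator with sparse disturbance," *IEEE Trans. Cybern.*, doi: 10.1109/TCYB.2018.2828498.

[4] B. He and X. Yuan, "On non-ergodic convergence rate of Douglas–Rachford alternating direction method of multipliers," *Numer. Math.*, vol. 130, pp. 567–577, 2015.

[5] J. F. Sturm, "Error bounds for linear matrix inequalities," *SIAM J. Optim.*, vol. 10, no. 4, pp. 1228–1248, 2000.

[6] B. F. Lourenço, "Amenable cones: Error bounds without constraint qualifications," *Math. Program.*, vol. 186, pp. 1–48, 2021.

[7] D. Drusvyatskiy, G. Li, and H. Wolkowicz, "A note on alternating projections for ill-posed semidefinite feasibility problems," *Math. Program.*, vol. 162, pp. 537–548, 2017.

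[8] J. M. Borwein, G. Li, and M. K. Tam, "Convergence rate analysis for averaged fixed point iterations in common fixed point problems," *SIAM J. Optim.*, vol. 27, no. 1, pp. 1–33, 2017.

[9] H. Ochiai, Y. Sekiguchi, and H. Waki, "Analytic formulas for alternating projection sequences for the positive semidefinite cone and an application to convergence analysis," arXiv:2401.15276, 2024.

[10] S. Tanigawa, "Singularity degree of the positive semidefinite matrix completion problem," arXiv:1603.09586, 2016.

[11] H. Hu, "Sharp singularity-degree bounds for equality-generated SDP-RLT relaxations of binary programs," arXiv:2608.29945, 2026.

[12] S. Kang, X. Jiang, and H. Yang, "Local linear convergence of the alternating direction method of multipliers for semidefinite programming under strict complementarity," *Math. Program.*, 2026, arXiv:2503.20142.

[13] S. Kang and H. Yang, "Afterimage slow regions in first-order methods for linear conic programming," arXiv:2609.09449, 2026.

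[14] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *J. Res. Nat. Bur. Stand.*, vol. 49, no. 4, pp. 263–265, 1952.

[15] R. T. Rockafellar, *Convex Analysis*. Princeton, NJ, USA: Princeton Univ. Press, 1970.

[16] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, no. 301, pp. 13–30, 1963.
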